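\documentclass[letterpaper,UKenglish]{lipics}
\usepackage{microtype}
\usepackage{amssymb,amsmath,latexsym,hyperref}

\def\ML{\mathop{\rm ML}\nolimits}
\def\MA{\mathop{\rm MA}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIX}{\mathrm{FIX}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fas}{\mathrm{fas}}

\title{Single machine scheduling with random job-dependent deterioration: approximation schemes and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with random job-dependent deterioration}

\begin{document}

\maketitle

\begin{abstract}
We consider a single machine whose maintenance level drops by a job-dependent amount with every job, and which can be partially maintained between jobs.
For known deteriorations, Luo, Xu, Tong and Lin proved that minimizing the total completion time is NP-hard, gave a $2$-approximation, and asked how well the problem can be approximated.
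We study this question when the deteriorations are independent random variables with given finite distributions.
Our approximation schemes assume that they are $\kappa$-NBUE for a constant $\kappa$, that is, every mean residual value is at most $\kappa$ times the mean.

Our main result is a polynomial time policy whose expected cost is at most $1+\epsilon$ times that of the optimal {\em adaptive} policy,
plus $\epsilon$ times the sum of a constant number of the largest standard deviations.
It is a polynomial time approximation scheme (PTAS) whenever the initial level is at most a fixed fraction, less than one, of the expected total deterioration.
The machine is given no extra capacity.
The additive term cannot be dropped in general:
the problem has no PTAS for $\kappa=1$ unless P $=$ NP, and it is Unique-Games-hard to approximate within $(\kappa+1)/2$.
For the best {\em fixed} job order we give a PTAS without an additive term, even for weighted jobs.
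Without the NBUE assumption, the approximation threshold for the best fixed order is exactly $4$.
\end{abstract}

\section{Introduction}
%===============================================================================
A machine that wears out has to be stopped for maintenance, and every stop delays the jobs that are still waiting.
Early scheduling models prescribe the time of the stop~\cite{LL92} or limit the working time between two stops~\cite{QCT99}.
Bock {\it et al.}~\cite{BBH12} let each job cause its own amount of wear, unrelated to its length.
The same model describes a device that recharges its battery between jobs~\cite{KNPG26}.
In these works the wear is known in advance.
When only its distribution is known, a scheduler can watch the machine and choose the next job accordingly.
The natural benchmark is then the best adaptive policy, a decision tree that may have exponential size.

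For random processing times and no maintenance, Rothkopf~\cite{Rot66} showed that a fixed order minimizes the expected total weighted completion time on one machine.
With due dates, optimal rules are known for special distributions~\cite{Pin83,BF86}.
On parallel machines, M\"ohring {\it et al.}~\cite{MSU99} obtained constant performance ratios for bounded coefficients of variation.
Approximation schemes against adaptive policies were found only recently, for Bernoulli jobs~\cite{AHSU25,Hwa26},
and Moseley {\it et al.}~\cite{MPUZ26} proved that the exact problem is hard.

The initial maintenance level resembles the capacity in the stochastic knapsack problem~\cite{DGV08}.
The schemes for that problem in \cite{BGK11,FLX18} enlarge the capacity by a factor $1+\epsilon$.
We do not take this route, because such an enlargement can change our optimum by an unbounded factor.

\subsection{Problem definition}
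%-------------------------------------------------------------------------------
We are given a set $\J=\{1,\ldots,n\}$ of non-preemptive jobs.
Job $j$ has a processing time $p_j\ge 0$ and a random {\em deterioration} $\delta_j\in[0,\ML^{\max}]$, with mean $\mu_j$ and standard deviation $\sigma_j$.
The $\delta_j$ are independent, and each is given by a finite table of rational values and probabilities.
The machine starts at the maintenance level $L=\ML_0\in[0,\ML^{\max}]$.
Job $j$ lowers the level by $\delta_j$, and the level must stay non-negative.
A maintenance activity ($\MA$) may have any duration and raises the level at unit speed, up to $\ML^{\max}$.
This is the {\em partial maintenance} case of \cite{BBH12}.

The value of $\delta_j$ is revealed when job $j$ is selected as the next job.
The selection is final; the machine receives an $\MA$ if it needs one, and the job is processed.
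A {\em policy} selects each job on the basis of the values revealed so far.
It runs in polynomial time if each selection does.
A {\em fixed order} is a policy that ignores these values when it selects jobs.
The cost of a policy is $\E\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.
All weights $w_j$ equal one, except where we explicitly allow positive integer weights.
We write $\OPT$ for the least cost of a policy and $\FIX$ for the least cost of a fixed order.
For constant $\delta_j$ both are the optimum of $(1|p\MA|\sum_jC_j)$.

Following \cite{MUV06}, for $\kappa\ge1$ we call $\delta_j$ {\em $\kappa$-NBUE} if
\begin{equation}
\label{eq:nbue}
\E(\delta_j-a)^+\le\kappa\mu_j\Pr[\delta_j>a]\qquad\mbox{for all }a\ge0,
\end{equation}
where $x^+=\max\{0,x\}$.
The case $\kappa=1$ is the class ``new better than used in expectation'' of reliability theory.
It contains the constants and the distributions on the positive integers with increasing failure rate.

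Adaptivity already helps with three $1$-NBUE jobs.
Let $L=3$, $p_1=p_2=0$, $p_3=\frac12$, $\delta_2=2$ and $\delta_3=0$, and let $\delta_1$ be uniform on $\{1,2\}$.
Every fixed order costs at least $\frac32$.
The policy that starts with job $1$, and ends with job $3$ if and only if $\delta_1=1$, costs $\frac54$.

\subsection{Prior work and our contribution}
%-------------------------------------------------------------------------------
Bock {\it et al.}~\cite{BBH12} solved several special cases of $(1|p\MA|\sum_jC_j)$.
Luo {\it et al.}~\cite{LXTL16} proved the general case NP-hard, designed a $2$-approximation, and posed its approximability as an open question.
Kumar {\it et al.}~\cite{KNPG26} obtained the ratio $2-2/(n+1)$.
We know of no published guarantee for this model with random deteriorations.
We prove the following.

\begin{enumerate}
\item
{\em An approximation scheme against adaptive policies} (Theorem~\ref{thm:main}).
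Fix $\kappa$ and $\epsilon>0$.
For $\kappa$-NBUE deteriorations and unit weights, there is a polynomial time policy of cost at most
\[
(1+\epsilon)\OPT+\min\Big\{\epsilon\sum_j\sigma_j,\ O_{\epsilon,\kappa}\big(\max_j\sigma_j\big)\Big\}.
\]
It is a PTAS if $\ML_0\le(1-\gamma)\sum_j\mu_j$ or $\sum_jp_j\ge\gamma\sum_j\mu_j$, for a fixed $\gamma>0$ (Corollary~\ref{cor:ptas}).
The policy revises its job order only $O(\log n)$ times.

\item
{\em An additive term is needed} (Theorem~\ref{thm:hard}).
For every $\kappa\ge1$ there is no PTAS for $\OPT$ on all $\kappa$-NBUE instances, unless P $=$ NP.
Under the Unique Games Conjecture, the ratio $(\kappa+1)/2$ is NP-hard to attain, and so is every constant ratio when $\kappa$ is unrestricted.

\item
{\em The best fixed order}, with or without weights.
There is a PTAS for $\FIX$ for every fixed $\kappa$ (Theorem~\ref{thm:fix}).
For arbitrary distributions the ratio $4+\epsilon$ can be attained, and the ratio $4-\epsilon$ is NP-hard (Theorem~\ref{thm:four}).
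\end{enumerate}

Either scheme contains a PTAS for the problem of \cite{LXTL16}.
When all $p_j$ are zero, the objective is the expected total tardiness of jobs of independent random lengths $\delta_j$ with the common due date $L$.
Our hardness results hold in this special case, although its deterministic version is solved by sorting.

The main obstacle is that a job serves two purposes.
Postponing it saves maintenance for the other jobs, while processing it reveals information.
For this reason, exchanging two jobs in a policy may spoil all later decisions.
We show that for the last $K$ positions it suffices to keep $O(K)$ jobs that are chosen in advance.
The optimal policy is simulated with independent copies of their deteriorations, and a small buffer of postponed jobs absorbs the difference between the copies and the true values.

Several tools are borrowed.
We integrate the cost over the remaining weight as Megow and Verschae~\cite{MV18} do, and we separate scales by shifting as Sitters~\cite{Sit14} does.
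The upper bound $4+\epsilon$ is a direct application of known results on min sum ordering~\cite{FLT04,SG08,HHL22}.

Section 2 collects preliminaries, and Section 3 contains the hardness proofs.
Section 4 gives the scheme for fixed orders, which is a subroutine of the adaptive scheme in Section 5.
Section 6 lists open questions.

\section{Preliminaries}
%===============================================================================
For a set $S$ of jobs, $p(S)$, $\delta(S)$, $\mu(S)$ and $w(S)$ denote the sums over $S$.

\begin{lemma}
\label{lem:lazy}
{\rm (cf.\ \cite{BBH12})}
We may assume that a job followed by the set $R$ of jobs completes at time
\[
c(R)=p(\J\setminus R)+\big(\delta(\J\setminus R)-L\big)^+ .
\]
\end{lemma}
\begin{proof}
The level is non-negative after this job, so the $\MA$s before it last at least $(\delta(\J\setminus R)-L)^+$ in total.
Equality holds for all jobs if every $\MA$ is just long enough for the selected job.
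The timing of the $\MA$s does not affect what a policy learns.
\end{proof}

Note that $c(R)$ does not increase when $R$ grows.
Let $f(S)=p(S)+\E(\delta(S)-L)^+$.
For a fixed order $\pi$, let $R^\pi(W)$ be its longest suffix of weight at most $W$.
The cost of $\pi$ is
\begin{equation}
\label{eq:int}
\int_0^\infty\Phi_\pi(W)\,dW,\qquad\mbox{where }\Phi_\pi(W)=f(\J\setminus R^\pi(W)).
\end{equation}
Expectations can be estimated by a standard rounding of tail probabilities; see also \cite{LS14}.

\begin{lemma}
\label{lem:eval}
Given $S\subseteq\J$ and $\eta\in(0,1]$, one can compute, in time polynomial in the input size and $1/\eta$, the table of a random variable $T$ such that
$\E\,v(T)\le\E\,v(\delta(S))\le(1+\eta)\E\,v(T)$ for every non-negative non-decreasing function $v$.
\end{lemma}
\begin{proof}
Add the jobs one at a time.
After each convolution, round every positive tail probability down to a power of $1+\eta/(2n)$.
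These probabilities have polynomially bounded logarithms, so polynomially many values remain.
Convolution preserves multiplicative bounds between tail functions.
Hence the tails of $T$ and $\delta(S)$ differ by a factor of at most $1+\eta$, and the claim follows by integration.
\end{proof}

\begin{lemma}
\label{lem:greedy}
For arbitrary distributions and weights, an order of cost at most $(4+\epsilon)\FIX$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We use the following result~\cite{HHL22}, which extends \cite{FLT04,SG08}.
Let $h$ be non-decreasing and submodular with $h(\emptyset)=0$.
Build a sequence $j_1,j_2,\ldots$ by always appending an element whose ratio of marginal value to weight is within a factor $\alpha$ of the largest.
Then $\sum_iw_{j_i}\big(h(\J)-h(\{j_1,\ldots,j_{i-1}\})\big)$ is within a factor $4\alpha$ of its minimum over all sequences.

Since $x\mapsto(x-L)^+$ is convex, $h(R)=f(\J)-f(\J\setminus R)$ is such a function, and the sum is the cost of the reversed sequence.
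A marginal value $f(S\cup\{j\})-f(S)$ is the expectation of a non-negative non-decreasing function of $\delta(S)$, so Lemma~\ref{lem:eval} approximates it.
\end{proof}

Finally, multiplying Eq.~(\ref{eq:nbue}) by $r(r-1)a^{r-2}$ and integrating gives $\E\,\delta_j^r\le r\kappa\mu_j\E\,\delta_j^{r-1}$ for integers $r\ge2$.
With $\|Z\|_r=(\E|Z|^r)^{1/r}$, a $\kappa$-NBUE deterioration therefore satisfies
\begin{equation}
\label{eq:mom}
\sigma_j^2\le2\kappa\mu_j^2,\qquad \sigma_j\le2\kappa\mu_j,\qquad\|\delta_j-\mu_j\|_{16}\le17\kappa\mu_j .
\end{equation}

\section{Hardness of approximation}
%===============================================================================
In both reductions all processing times are zero and all weights are one.
Each job $j$ receives a set of {\em labels}, which are positive integers smaller than a target $N$.
Independently of the other jobs, it draws a value $V_j$ that is either $0$ or one of its labels.
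The probability of the value $\ell$ is proportional to $\zeta^\ell$, for a small $\zeta>0$.
A vector $(V_j)$ with sum $t$ thus has probability $\zeta^t/Z$, for a common constant $Z$.
Sums below $N$ will cause no maintenance, and sums above $N$ will be negligible.
The vectors with sum exactly $N$ encode the input of the reduction.

\subsection{Fixed orders with arbitrary distributions}
%-------------------------------------------------------------------------------
In {\sc Min Sum Set Cover} one orders the vertices of a hypergraph, and each edge pays the position of its first vertex.
Feige {\it et al.}~\cite{FLT04} proved that the ratio $4-\epsilon$ is NP-hard to attain.
Their instances are $k$-uniform, with repeated edges allowed, where $k\ge2$ depends only on $\epsilon$.

\begin{theorem}
\label{thm:four}
For arbitrary distributions and every $\epsilon>0$, the best fixed order can be approximated within $4+\epsilon$ in polynomial time.
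Approximating it within $4-\epsilon$ is NP-hard, even for unit weights.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:greedy}.
For the second, number the edges $1,\ldots,m$ and make each vertex a job.
We use numbers with $2k$ digits $a_i,b_i$ ($i\in\mathbb{Z}_k$) in base $m^2+1$.
The $i$-th vertex of edge $e$ receives the label with $a_i=1$, $b_i=e$, $b_{i+1}=m-e$ and all other digits zero.
The target $N$ has all $a_i=1$ and all $b_i=m$; it is polynomial in $m$.

Adding distinct labels causes no carry.
Labels with sum $N$ include exactly one label for each $i$, by the digits $a_i$, and they all come from one edge, by the digits $b_i$.
So the vectors with sum $N$ correspond to the edges.

Let $\delta_j=V_j$ and $L=\ML^{\max}=N-1$.
In the outcome that corresponds to $e$, the last job of $e$ and all later jobs complete at time $1$, and the others at time $0$.
This is what $e$ pays in the reversed order.
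Choose $\zeta=\eta/(n^2N^{n+1})$ for a small constant $\eta$; all probabilities then have polynomially many bits.
At most $N^n$ outcomes have a larger sum and each costs at most $n^2N$, so together they contribute at most $\eta\zeta^N/Z$.
Hence the cost of an order, divided by $\zeta^N/Z$, is within $\eta$ of the set cover cost of its reverse.
\end{proof}

\subsection{Adaptive policies with $\kappa$-NBUE distributions}
\label{sec:hard}
%-------------------------------------------------------------------------------
We reduce from {\sc Maximum Acyclic Subgraph}.
Let $G$ be a loopless digraph, with parallel arcs allowed.
Let $\fas(G)\le\frac12$ be the least fraction of arcs that point backward in an order of its vertices.
There is a constant $\eta_0>0$ such that estimating $\fas(G)$ within an additive $\eta_0$ is NP-hard~\cite{AMW15}.
Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish $\fas(G)\le\eta$ from $\fas(G)\ge\frac12-\eta$~\cite{GHMRC11}.

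In our instance, maintenance is caused by two jobs that belong to the two ends of a random arc.
The job at the tail identifies the job at the head, but the job at the head does not identify the job at the tail.

\medskip\noindent{\bf Constants.}
Fix a rational $\kappa\ge1$ and let $r=1-1/(2\kappa)$.
Put $\chi(0)=1$ and $\chi(x)=1-r$ for $x>0$.
For an integer $D\ge2$, draw a pair $(x,y)$ of non-negative integers with $x+y<D$, with probability proportional to $r^{-x-y}\chi(x)\chi(y)$.
Let $o=D-x-y$, and define
\[
A=\E\,o\ge1,\qquad\beta=\frac1A\,\E\sum_{t\ge0}(o-2t)^+ .
\]
The probability of $o=z$ is proportional to $r^z\nu(D-z)$, where $\nu(0)=1$ and $\nu(d)=2(1-r)+(d-1)(1-r)^2$ for $d\ge1$.
The ratio $\nu(D-z)/D$ is at most $1$ and tends to $(1-r)^2$ as $D\to\infty$.
By dominated convergence, $\beta$ tends to its value for a geometric $o$, which is $\sum_tr^{2t}=4\kappa^2/(4\kappa-1)>\kappa+\frac14$.
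Fix $D$ such that $\beta>\kappa+\frac14$.
Fix also a small $\eta>0$ and an integer $K\ge D/\eta$.

\medskip\noindent{\bf The instance.}
Each vertex $v$ becomes a block $B_v$ of $K$ jobs.
A {\em tag} cons� of an arc $(u,v)$ and a job $b\in B_v$.
Number the tags $e=1,\ldots,m$ and let $N=6m+3$.
For the tag $e=((u,v),b)$, every job of $B_u$ receives the {\em tail label} $2m+1+e$, and the job $b$ receives the {\em head label} $4m+2-e$.
With independent integer variables $G_j\ge0$ such that $\Pr[G_j\ge x]=r^x$, let
\[
\delta_j=2+\min\{G_j,DV_j\},\qquad L=\ML^{\max}=2n+D(N-1),\qquad\zeta=\frac{\eta\,r^{DN}}{n^2DN^{n+1}} .
\]
The instance has polynomial size.

Each $\delta_j$ is $\kappa$-NBUE.
For $a<2$ the mean residual value is $\mu_j-a$.
For integers $x\ge2$ and $i\ge0$ we have $\Pr[\delta_j\ge x+i]\le r^i\Pr[\delta_j\ge x]$.
So for $a\ge2$ the mean residual value is at most $1/(1-r)=2\kappa\le\kappa\mu_j$.

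\medskip\noindent{\bf Critical outcomes.}
One label is smaller than $N$ and three labels exceed $N$.
Two labels sum to $N$ only if they are the tail and head labels of one tag.
So the vectors with sum $N$ correspond to the {\em triples} $((u,v),a,b)$ with $a\in B_u$ and $b\in B_v$.

For such a vector let $x=DV_a+2-\delta_a$ and $y=DV_b+2-\delta_b$.
Then $\delta(\J)-L=D-x-y=o$, and we call the outcome {\em critical} if $o>0$.
Given the triple, a pair $(x,y)$ with $x+y<D$ has probability $r^{DN-x-y}\chi(x)\chi(y)$.
Conditioned on a critical outcome, the triple is therefore uniform, and $(x,y)$ is independent of it and distributed as above.

Let $\Gamma\ge r^{DN}\zeta^N/Z$ be the probability of a critical outcome.
Any other outcome of positive cost has label sum above $N$ and costs at most $n^2DN$.
By the choice of $\zeta$, these outcomes contribute at most $\eta\Gamma$ under every policy.

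In a critical outcome $\delta_a,\delta_b>D$, and all other jobs have deterioration $2$.
The labels of $a$ and $b$ can be read off as $\lceil(\delta_j-2)/D\rceil$.
If $i$ jobs follow the later of $a$ and $b$, the total completion time is
\begin{equation}
\label{eq:crit}
\sum_{t=0}^{i}(o-2t)^+ .
\end{equation}
This equals $o$ for $i=0$, and it equals the full sum in the definition of $\beta$ for $i\ge D$.

\begin{lemma}
\label{lem:value}
Some policy costs at most $\Gamma A\,(1+(\beta-1)\fas(G)+\eta)$.
Under every policy, the critical outcomes contribute at least $\Gamma A\,(1+(\beta-1)(\fas(G)-\eta))$.
\end{lemma}
\begin{proof}
Process the blocks in an optimal vertex order.
If the first deterioration above $2$ shows the tail label of a tag whose job $b$ is unprocessed, move $b$ to the end.
A critical outcome on a forward arc then has $i=0$ in Eq.~(\ref{eq:crit}).
This proves the first claim.

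For the second claim it suffices to consider a deterministic policy.
Its {\em default order} is the order it produces when all deteriorations equal $2$.
Choosing a random representative of each block turns the default order into a vertex order.
Hence $b$ precedes $a$ in the default order for at least a fraction $\fas(G)$ of the triples.

Fix a tag and a pair $(x,y)$, and consider the jobs $a\in B_u$ that come after $b$ in the default order.
Until it selects $a$, the policy follows the order that it produces when $b$ has the given deterioration and all other jobs have deterioration $2$.
This order does not depend on $a$.
At most $D$ of the $K$ choices of $a$ lie in its last $D$ positions, and for the others $i\ge D$.
So for each $(x,y)$ we have $i\ge D$ for at least a fraction $\fas(G)-D/K$ of the triples.
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix a rational $\kappa\ge1$, and consider $\kappa$-NBUE instances with unit weights.
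\begin{itemize}
\item
For some $\epsilon>0$, approximating $\OPT$ within $1+\epsilon$ is NP-hard.
\item
Under the Unique Games Conjecture, approximating $\OPT$ within $(\kappa+1)/2$ is NP-hard.
\end{itemize}
Both claims also apply to attaining the ratio by a deterministic polynomial time policy.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:value}, $\OPT/(\Gamma A)$ is within $\beta\eta$ of $1+(\beta-1)\fas(G)$.
Here $\beta>1$ is a constant and $\Gamma A$ can be computed in polynomial time, which gives the first claim.
As $\eta\to0$, the ratio between the two cases of \cite{GHMRC11} tends to $(1+\beta)/2>(\kappa+1)/2$, which gives the second.
Finally, there are only polynomially many critical deterioration vectors.
Running a policy on all of them determines its cost within $\eta\Gamma$, so a good policy yields a good estimate of $\OPT$.
\end{proof}

\section{A PTAS for the best fixed order}
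%===============================================================================
From now on the deteriorations are $\kappa$-NBUE for a constant $\kappa$.
In this section we allow weights.
Let
\[
H_S(a)=\E(\delta(S)-L-a)^+,\qquad\lambda_S=\Pr[\delta(S)>L].
\]
We first show that postponing a set of small jobs has almost the same effect as raising $L$ by their total mean.
The error is proportional to $\lambda_S$, so the estimate is useful even when maintenance is a rare event.

\begin{lemma}
\label{lem:mean}
Let $A\subseteq S$ and $\gamma>0$, and suppose that $\mu_j\le\bar\mu$ for all $j\in A$, where $\bar\mu\ge0$. Then
\[
H_S\big((1+\gamma)\mu(A)\big)-\kappa^2\lambda_S\bar\mu/\gamma\ \le\ H_{S\setminus A}(0)\ \le\ H_S(\mu(A)).
\]
\end{lemma}
\begin{proof}
The right inequality is Jensen's inequality, conditioned on $\delta(S\setminus A)$.
For the left one assume $\mu(A)>0$.
We replace one job at a time, as in Lindeberg's method.

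For $j\in A$ let $k_j(a)=\E(\delta_j-\mu_j-a)^+-(-a)^+\ge0$.
We claim that
\begin{equation}
\label{eq:step}
\int_{-y}^\infty k_j(a)\,da\le\kappa^2\mu_j^2\Pr[y+\delta_j>0]\qquad\mbox{for all real }y.
\end{equation}
If $y>0$, the probability is one, and the integral over the whole line is $\sigma_j^2/2\le\kappa\mu_j^2$.
If $y\le0$, use $k_j(a)\le\E(\delta_j-a)^+$ and apply Eq.~(\ref{eq:nbue}) twice.

For $B\subseteq A$ let $T_B=\delta(S\setminus B)-L-\mu(A\setminus B)$.
For $j\in A\setminus B$ put $Y=T_{B\cup\{j\}}$.
Then $Y$ is independent of $\delta_j$, and we have $T_B=Y+\delta_j-\mu_j$ and $Y+\delta_j\le\delta(S)-L$.
With $d=\gamma\mu(A)$, Eq.~(\ref{eq:step}) gives
\[
\int_0^d\big[\E(T_B-z)^+-\E(Y-z)^+\big]\,dz=\E\int_0^dk_j(z-Y)\,dz\le\kappa^2\mu_j^2\lambda_S .
\]
Summing from $B=\emptyset$ to $B=A$ yields
\[
\int_0^d\big[H_S(\mu(A)+z)-H_{S\setminus A}(z)\big]\,dz\le\kappa^2\lambda_S\bar\mu\,\mu(A).
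\]
The integrand is at least $H_S(\mu(A)+d)-H_{S\setminus A}(0)$.
Dividing by $d$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:chain}
Fix $k$ and $\eta>0$.
Given $S_0\subseteq\J$, one can list in polynomial time chains $Q_1\subseteq\cdots\subseteq Q_k\subseteq S_0$ with the following property.
For every chain $R_1\subseteq\cdots\subseteq R_k\subseteq S_0$, some listed chain satisfies, for all $i$,
\[
w(Q_i)\le(1+\eta)w(R_i)\quad\mbox{and}\quad f(S_0\setminus Q_i)\le f(S_0\setminus R_i)+\eta f(S_0).
\]
\end{lemma}
\begin{proof}
Let $\gamma=\eta/4$, $q=\lceil\kappa^2/\gamma^2\rceil$ and $R_0=\emptyset$.
Guess the $q$ jobs of largest mean in each $R_i\setminus R_{i-1}$, or the whole set if it is smaller.
Let $G_i$ be the set of guessed jobs in $R_i$, and let $A_i=R_i\setminus G_i$.

Describe a chain $B_1\subseteq\cdots\subseteq B_k\subseteq S_0\setminus G_k$ by the $3k$ sums $w(B_i)$, $p(B_i)$, $\mu(B_i)$.
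Build these chains one job at a time.
After each job keep one chain per box of a geometric grid of ratio $1+\gamma/(2n)$, treating zero separately; we may assume $\gamma\le1$.
This standard trimming takes polynomial time.
It leaves a chain $(B_i)$ whose sums are all within a factor $1+\gamma$ of those of $(A_i)$.
We list the chains $Q_i=G_i\cup B_i$, for all guesses and all surviving chains.

The weight bound is clear.
Fix $i$, and let $S=S_0\setminus G_i$, $A=A_i$ and $B=B_i$.
We have $p(A)-p(B)\le\gamma f(S_0)$.
Every job of $A$ has mean at most $\bar\mu=\mu(G_i)/q$.
By independence, $\lambda_S\,\mu(G_i)\le H_{S_0}(0)\le f(S_0)$, and hence $\kappa^2\lambda_S\bar\mu/\gamma\le\gamma f(S_0)$.

Since $H_S$ is convex and non-negative, $H_S(\theta a)\le H_S(a)+(1-\theta)H_S(0)$ for $\theta\in[0,1]$.
We use this with $\theta=(1+\gamma)^{-2}\ge1-2\gamma$, and apply Lemma~\ref{lem:mean} to $B$ and to $A$:
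\[
H_{S\setminus B}(0)\le H_S\Big(\frac{\mu(A)}{1+\gamma}\Big)\le H_S\big((1+\gamma)\mu(A)\big)+2\gamma f(S_0)\le H_{S\setminus A}(0)+3\gamma f(S_0).
\]
The total loss is at most $4\gamma f(S_0)=\eta f(S_0)$.
\end{proof}

\begin{theorem}
\label{thm:fix}
For every fixed $\kappa$, finding the best fixed order for weighted jobs with $\kappa$-NBUE deteriorations admits a PTAS.
\end{theorem}
\begin{proof}
Let $\pi^*$ be a best order, and let $\pi^0$ be an order of cost at most $5\,\FIX$, from Lemma~\ref{lem:greedy}.
Write $\Phi_*$ and $\Phi_0$ for their functions in Eq.~(\ref{eq:int}).
Let $\epsilon\le\frac12$, $k=\lceil\epsilon^{-2}\rceil$ and $W_u=(1+\epsilon)^u$ for $u\in\mathbb{Z}$.
A constant $\eta\le\epsilon$ is chosen below.
Partition $\mathbb{Z}$ into blocks of $k$ consecutive integers.
We try all $k$ such partitions.

For a block $I=\{a,\ldots,a+k-1\}$, let $Z=R^{\pi^0}(\epsilon W_a)$.
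Apply Lemma~\ref{lem:chain} to $S_0=\J\setminus Z$, and add $Z$ to all listed sets.
Comparing with the chain $(R^{\pi^*}(W_u)\setminus Z)_{u\in I}$, we see that some resulting chain satisfies
\begin{equation}
\label{eq:block}
w(Q_u)\le(1+2\epsilon)W_u,\qquad f(\J\setminus Q_u)\le\Phi_*(W_u)+\eta\,\Phi_0(\epsilon W_a)\qquad(u\in I).
\end{equation}
If all $W_u$ of the block are below $1$ we simply take $Q_u=\emptyset$, and if all are at least $w(\J)$ we take $Q_u=\J$.
Only polynomially many blocks remain.

Let $T_u=(1+2\epsilon)(W_u+\sum_vW_v)$, where $v$ ranges over the last indices of blocks with $v<u$.
Then $\tau_u=T_{u+1}-T_u$ equals $(1+2\epsilon)(1+\epsilon)W_u$ if $u$ is the last index of a block, and $(1+2\epsilon)\epsilon W_u$ otherwise.
In each block, choose among the chains obeying the weight bounds one that minimizes $\sum_{u\in I}\tau_uf(\J\setminus Q_u)$ within a factor $1+\epsilon$, using Lemma~\ref{lem:eval}.
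Take an order in which every set $\bigcup_{v\le u}Q_v$ is a suffix.
This set has weight at most $T_u$, so the order costs at most $\sum_u\tau_uf(\J\setminus Q_u)$.

We bound this sum by Eq.~(\ref{eq:block}).
Every non-increasing $\Phi\ge0$ satisfies $\sum_uW_u\Phi(W_u)\le\frac{1+\epsilon}{\epsilon}\int_0^\infty\Phi$.
The average of $\sum_u\tau_u\Phi_*(W_u)$ over the $k$ partitions is therefore at most
\[
(1+2\epsilon)\Big(\epsilon+\frac1k\Big)\frac{1+\epsilon}{\epsilon}\,\FIX\le(1+2\epsilon)(1+\epsilon)^2\,\FIX .
\]
As $\tau_u\le3W_u$, the error terms contribute at most
\[
3\eta k(1+\epsilon)^k\sum_aW_a\Phi_0(\epsilon W_a)\le15\,\eta k(1+\epsilon)^{k+1}\epsilon^{-2}\,\FIX,
\]
which is at most $\epsilon\,\FIX$ for a small constant $\eta$.
So one of the $k$ orders costs $(1+O(\epsilon))\FIX$, and Lemma~\ref{lem:eval} lets us select such an order.
\end{proof}

\section{An approximation scheme against adaptive policies}
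%===============================================================================
We return to unit weights.
Let $\epsilon=1/g$ for an integer $g\ge2$, and let $C=2g+3$.
To avoid boundary cases we add $O(n)$ dummy jobs with $p_j=\delta_j=0$, enough for all the sets below to exist.
They can be processed first, so $\OPT$ is unchanged.
We keep $n$ for the number of original jobs.

Fix a deterministic optimal policy.
Let $R_i$ be the random set of its last $i$ jobs, and let $\phi(i)=\E\,c(R_i)$.
The function $\phi$ is non-increasing, and $\OPT=\sum_{i\ge0}\phi(i)$.

\subsection{Simulating the optimal policy on a kernel}
%-------------------------------------------------------------------------------
Given a job set $G$ with $|G|\ge2K$, its {\em $K$-kernel} is obtained as follows.
Take the $2K$ longest jobs of $G$, and let $\bar p$ be the smallest of their processing times.
Split $[0,\bar p]$ into $g$ intervals of equal length, and thereby split the other jobs of $G$ into at most $g$ {\em classes}.
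From each class take the $2K$ jobs of largest mean, or all its jobs if there are fewer.
The kernel has at most $(C-1)K$ jobs.

\begin{lemma}
\label{lem:sim}
Let $S\subseteq\J$, let $F$ be the $K$-kernel of $\J\setminus S$, and let $U=S\cup F$.
Let $s$ be the sum of the $CK$ largest standard deviations in $\J\setminus S$.
Let $0\le e_0\le\cdots\le e_K\le K$ be integers.
Then there is a randomized policy with the following properties.
\begin{itemize}
\item
It processes $\J\setminus U$ first, and its selections do not depend on the deteriorations of the jobs in $F$.
\item
For $0\le i\le K$, the set $Q_i\subseteq U$ of its last $i+e_i$ jobs satisfies $\E\,c(Q_i)\le(1+\epsilon)\phi(i)+\err(e_i)$.
\end{itemize}
Here $\err(0)=2s$, and for $e\ge1$,
\begin{equation}
\label{eq:err}
\err(e)=\min\bigg\{\frac{10\kappa s}{e},\ CKs\Big(\frac{1020\,\kappa\sqrt{CK}}{e}\Big)^8\bigg\}.
\end{equation}
\end{lemma}
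\begin{proof}
{\bf The policy.}
Process $\J\setminus U$ and record the deteriorations.
Draw independent copies $\delta'_j$ of $\delta_j$ for $j\in F$, and simulate the optimal policy from its start.
When the simulation selects a job outside $U$, report the recorded value.
When it selects $j\in F$, report $\delta'_j$.
When it selects a job of $S$, process that job and report its true value.
The reported values have the correct joint distribution, and from now on $R_i$ refers to the simulated run.

When $K$ jobs are left in the simulation, assign {\em substitutes} to the jobs of $R_K\setminus U$.
The substitutes are distinct jobs of $F\setminus R_K$, each from the class of the job that it replaces.
They exist because the class of a job outside $U$ has $2K$ members in $F$.
The mean of a substitute is at least that of the replaced job.

Let $\tilde R_i$ be $R_i$ with its jobs outside $U$ replaced by their substitutes.
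Let the {\em buffer} $E_i$ consist of the $e_i$ jobs of largest mean in $F\setminus\tilde R_i$, with a fixed rule for ties.
Put $Q_i=\tilde R_i\cup E_i$.
Then $Q_{i-1}\subseteq Q_i$, and $Q_i$ is known once the simulation has $i$ jobs left.
The policy processes the remaining jobs of $F\setminus Q_K$.
Afterwards, for $i=K,\ldots,1$, it lets the simulation select the job of $R_i\setminus R_{i-1}$ and processes $Q_i\setminus Q_{i-1}$.
If the selected job lies in $S$, it is one of these jobs, so its value can be reported.
Finally the policy processes $Q_0$.

\medskip\noindent{\bf Processing times.}
Fix $i$, and write $R$, $Q$, $E$, $e$ for $R_i$, $Q_i$, $E_i$, $e_i$.
The substitutions lose at most $K\bar p/g$ in total.
At least $K$ jobs of length at least $\bar p$ lie outside $R$.
Hence $p(\J\setminus Q)\le(1+\epsilon)p(\J\setminus R)$.

\medskip\noindent{\bf Deteriorations.}
Let $A=(R\setminus U)\cup(F\setminus Q)$, so that $|A|\le CK$.
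The true deterioration of $\J\setminus Q$ exceeds the reported deterioration of $\J\setminus R$ by
\[
\Delta=\delta(A)-\delta'(F\setminus R).
\]
It remains to prove $\E\,\Delta^+\le\err(e)$.

Let $\mathcal{H}$ be the simulated history up to the moment when $i$ jobs are left.
It determines $A$ and $E$, and it contains no true value of a job in $A$.
Given $\mathcal{H}$, the variable $Y=\delta(A)-\mu(A)$ is thus a sum of independent centered variables with their original distributions.
Moreover, $F\setminus R$ is the disjoint union of $F\setminus Q$, the substitutes of $R\setminus U$, and $E$.
In particular $\mu(A)\le\mu(F\setminus R)$, which gives
\[
\E\,\Delta^+\le\E|Y|+\sum_{j\in F}\E|\delta'_j-\mu_j|\le2s .
\]

Now let $e\ge1$.
Every job of $A$ has mean at most the smallest mean in $E$.
For $F\setminus Q$ this holds by the definition of $E$.
For a job outside $U$, its class provides $2K$ jobs of $F$ with at least its mean, and at least $K\ge e$ of them lie outside $\tilde R_i$.
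If the smallest mean in $E$ is zero, then $\Delta\le0$.
Otherwise round this mean up to an integer power of two, and call the result $M$.
Note that $M$ is determined by $\mathcal{H}$ and has at most $|F|$ possible values.

For each possible value $m$ define
\[
\theta_{jm}=\min\{1,m/\mu_j\},\qquad Z_m=\sum_{j\in F\setminus R}\theta_{jm}(\delta'_j-\mu_j),
\]
with $\theta_{jm}=1$ if $\mu_j=0$.
By the above partition of $F\setminus R$,
\[
\delta'(F\setminus R)\ge Z_M+\sum_{j\in F\setminus R}\min\{\mu_j,M\}\ge Z_M+\mu(A)+eM/2 .
\]
Consequently,
\begin{equation}
\label{eq:split}
\Delta^+\le\big(|Y|-eM/4\big)^++\sum_m\big(|Z_m|-em/4\big)^+ .
\end{equation}
The simulation selects each job before it learns the job's value.
So for a fixed $m$, the variable $Z_m$ is the value of a martingale after $|\J|-i$ steps, and $\E Z_m^2\le\sum_{j\in F}\theta_{jm}^2\sigma_j^2$.

For the first bound in Eq.~(\ref{eq:err}) we use $(|z|-a)^+\le z^2/(4a)$ and Eq.~(\ref{eq:mom}).
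Given $\mathcal{H}$, the first term of Eq.~(\ref{eq:split}) has expectation at most $\sum_{j\in A}\sigma_j^2/(eM)\le2\kappa s/e$.
Summing over the powers of two gives $\sum_m\theta_{jm}^2/m\le4/\mu_j$ whenever $\mu_j>0$.
So the other terms have total expectation at most $8\kappa s/e$.

For the second bound we use Burkholder's inequality~\cite{Bur88}:
for $r\ge2$, the $r$-norm of a martingale is at most $r-1$ times the $r$-norm of the square root of its sum of squared increments.
Together with the triangle inequality and Eq.~(\ref{eq:mom}), it gives
\[
\|Z_m\|_{16}\le15\Big(\sum_{j\in F}\theta_{jm}^2\|\delta_j-\mu_j\|_{16}^2\Big)^{1/2}\le255\,\kappa m\sqrt{CK}.
\]
Also $\|Z_m\|_2\le s$.
Given $\mathcal{H}$, the same two bounds hold for $Y$, with $M$ in place of $m$.
By the inequalities of Cauchy--Schwarz and Markov,
\[
\E(|Z|-a)^+\le\|Z\|_2\Pr[|Z|>a]^{1/2}\le\|Z\|_2\,(\|Z\|_{16}/a)^8 .
\]
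Applying this to each of the at most $|F|+1\le CK$ terms of Eq.~(\ref{eq:split}) completes the proof.
\end{proof}

\subsection{The policy}
%-------------------------------------------------------------------------------
Let $N=gC$, $\Lambda=2^N$ and $D=C\Lambda$.
The integers $1\le u_0<u_1$ depend only on $\epsilon$ and $\kappa$, and are fixed in the analysis.
Number the jobs so that $\sigma_1\ge\sigma_2\ge\cdots$.
The policy $\mathcal{A}$ has three steps.

In the first step it sets aside the jobs of largest variance.
Let $s_u$ be the sum of $\sigma_j$ over $D^u<j\le D^{u+1}$.
Choose $u\in\{u_0,\ldots,u_1\}$ to minimize $(u+1)s_u$.
Put $q=D^u$ and $U_{-1}=\{1,\ldots,q\}$.

In the second step it builds nested job sets for each {\em shift} $t\in\{0,\ldots,N-1\}$.
Let $K_b=2^t\Lambda^bq$, and let $B\ge0$ be the least index with $K_B\ge n$.
For $b=0,\ldots,B$, let $F_b$ be the $K_b$-kernel of $\J\setminus U_{b-1}$, and let $U_b=U_{b-1}\cup F_b$.
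By induction $|U_b|\le CK_b$.
Since $K_B\ge n$, every job outside $U_B$ has $p_j=\mu_j=0$.

In the third step it fixes a shift, as explained below, and processes the jobs outside $U_B$ at no cost.
It then runs the {\em phases} $B,B-1,\ldots,0$.
\begin{itemize}
\item
At the start of phase $b\ge1$ it reads the current level.
It computes a $(1+\epsilon)$-approximate fixed order of $F_b$ for this initial level by Theorem~\ref{thm:fix}, and processes $F_b$ in that order.
\item
In phase $0$ it processes $U_0$ by an optimal policy.
As $|U_0|$ is bounded by a constant, backward induction over all histories takes polynomial time.
\end{itemize}

Let $v_b(x)$ be the least expected total completion time of the jobs of phase $b$, given $\delta(\J\setminus U_b)=x$.
The minimum is over fixed orders for $b\ge1$ and over policies for $b=0$.
The sets $U_b$ are not random.
Hence with shift $t$ the policy costs at most $(1+\epsilon)V_t$, where
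\[
V_t=\sum_{b=0}^B\E\,v_b\big(\delta(\J\setminus U_b)\big).
\]
Each $v_b$ is non-decreasing and can be approximated at any point, using Theorem~\ref{thm:fix} for $b\ge1$.
So Lemma~\ref{lem:eval} gives $V_t$ within a factor $1+O(\epsilon)$.
The policy uses the shift with the smallest estimate.

\begin{theorem}
\label{thm:main}
Fix $\kappa\ge1$ and $\epsilon>0$.
There are a constant $Q$ and a deterministic polynomial time policy that, on every instance with unit weights and $\kappa$-NBUE deteriorations, costs at most
\[
(1+\epsilon)\OPT+\epsilon\sum_{j\le Q}\sigma_j,\qquad\mbox{where }\sigma_1\ge\sigma_2\ge\cdots .
\]
The policy revises its job order $O(\log n)$ times.
\end{theorem}
\begin{proof}
The running time and the number of revisions are clear from the description of $\mathcal{A}$.
We bound $V_t$.

For each $b$ apply Lemma~\ref{lem:sim} with $S=U_{b-1}$ and $K=K_b$.
Use $e_i=\lfloor i/g\rfloor$ if $b=0$, and $e_i=K_{b-1}$ for all $i$ if $b\ge1$.
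Write $\err_b$ for the error function of this application, and let
\[
\xi_b=\err_b(e_{K_b}),\qquad a_b=(1+\epsilon)\phi(K_b)+\xi_b .
\]
Since $Q_{K_b}\subseteq U_b$, we have $\E\,c(U_b)\le a_b$.

\medskip\noindent{\bf Phase $0$.}
The policy of Lemma~\ref{lem:sim} processes $U_0$ last, so its cost on $U_0$ bounds $\E\,v_0$.
A job followed by at least $|Q_i|$ jobs completes by time $c(Q_i)$.
We have $Q_0=\emptyset$, and $|Q_{i+1}|-|Q_i|$ is $2$ if $g$ divides $i+1$ and is $1$ otherwise.
As $\phi$ is non-increasing, the doubled terms make up at most a fraction $1/g$ of $\sum_{i<K_0}\phi(i)$.
Therefore
\begin{equation}
\label{eq:zero}
\E\,v_0\le(1+\epsilon)^2\sum_{i<K_0}\phi(i)+2\sum_{i<K_0}\err_0(\lfloor i/g\rfloor)+CK_0a_0 .
\end{equation}

\medskip\noindent{\bf Phase $b\ge1$.}
Consider the order that the policy of Lemma~\ref{lem:sim} induces on $F_b$.
Given the deteriorations outside $U_b$, it is a random order that is independent of the deteriorations in $F_b$.
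Its expected cost in phase $b$ is thus at least $\E\,v_b$.

Use this order in phase $b$, and consider the job that is followed by exactly $\ell$ jobs of $F_b$.
It is also followed by all of $U_{b-1}$.
So it completes by time $c(U_{b-1})$, and by time $c(Q_i)$ whenever $i+K_{b-1}\le\ell$.
We use the first bound for $\ell<2K_{b-1}$, and otherwise the second with $i=\min\{\ell-K_{b-1},K_b\}$.
This gives
\begin{equation}
\label{eq:bulk}
\E\,v_b\le2K_{b-1}a_{b-1}+(1+\epsilon)\sum_{K_{b-1}\le i<K_b}\phi(i)+K_b\xi_b+CK_ba_b .
\end{equation}

\medskip\noindent{\bf Summation.}
Adding Eqs.~(\ref{eq:zero}) and (\ref{eq:bulk}), we obtain $V_t\le(1+\epsilon)^2\OPT+X_1+X_2+X_3$, where
\begin{align*}
X_1&=(1+\epsilon)(C+2)\sum_{b\ge0}K_b\phi(K_b),\qquad X_2=(C+3)\sum_{b\ge1}K_b\xi_b,\\
X_3&=2\sum_{i<K_0}\err_0(\lfloor i/g\rfloor)+(C+2)K_0\xi_0 .
\end{align*}
In what follows, $c_1$ and $c_2$ depend on $\epsilon$ and $\kappa$ but not on $u_0$ or $u_1$.

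Over all shifts, the numbers $K_b$ are distinct and of the form $2^hq$.
By monotonicity, $\sum_h2^hq\,\phi(2^hq)\le2\,\OPT$.
So some shift has $\sum_bK_b\phi(K_b)\le2\,\OPT/N$, and for this shift $X_1=O(\epsilon)\OPT$.

For $b\ge1$ use the second bound in Eq.~(\ref{eq:err}), with $s\le CK_b\sigma_1$ and $e=K_b/\Lambda$.
It gives $(C+3)K_b\xi_b\le c_1\sigma_1/K_b$.
Hence $X_2\le c_1\sigma_1/D^{u_0}$, and we fix $u_0$ so large that $X_2\le\epsilon\sigma_1$.

For $b=0$ we have $s\le s_u$, because $q+CK_0\le Dq$.
Also $g\le K_0\le D^{u+1}$.
The bound $\err_0(0)=2s$ and the first bound in Eq.~(\ref{eq:err}) give
\[
X_3\le\big(4g+20\kappa g(1+\ln K_0)+20\kappa g(C+2)\big)s_u\le c_2(u+1)s_u .
\]
Let $Q=D^{u_1+1}$.
By the choice of $u$,
\[
(u+1)s_u\sum_{h=u_0}^{u_1}\frac1{h+1}\le\sum_{h=u_0}^{u_1}s_h\le\sum_{j\le Q}\sigma_j .
\]
The harmonic series diverges, so we can fix $u_1$ such that $X_3\le\epsilon\sum_{j\le Q}\sigma_j$.

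Altogether $\mathcal{A}$ costs at most $(1+O(\epsilon))\OPT+O(\epsilon)\sum_{j\le Q}\sigma_j$, with absolute constants in the $O$-notation.
Rescaling $\epsilon$ proves the theorem.
\end{proof}

\begin{corollary}
\label{cor:ptas}
Fix $\kappa\ge1$ and $\gamma>0$, and consider unit weights and $\kappa$-NBUE deteriorations.
There is a PTAS against the optimal adaptive policy on the instances with $\ML_0\le(1-\gamma)\mu(\J)$ or $p(\J)\ge\gamma\mu(\J)$.
\end{corollary}
\begin{proof}
The last job alone gives $\OPT\ge p(\J)+(\mu(\J)-L)^+\ge\gamma\mu(\J)$.
By Eq.~(\ref{eq:mom}), $\sum_j\sigma_j\le2\kappa\mu(\J)\le2\kappa\,\OPT/\gamma$.
\end{proof}

The corollary does not extend to weighted jobs unless P $=$ NP.
To see this, add to the instance of Section~\ref{sec:hard} one job with processing time zero and constant deterioration $2L$, and raise $\ML^{\max}$ to $2L$.
Give the new job weight one and all other jobs a common large weight with polynomially many bits.
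Then $\ML_0\le\mu(\J)/2$, while the new job, processed last, contributes an arbitrarily small fraction of the optimum.

\section{Concluding remarks}
%===============================================================================
We studied the partial maintenance model with independent random deteriorations.
For $\kappa$-NBUE distributions the best fixed order has a PTAS.
With unit weights, the optimal policy can be approximated within $1+\epsilon$ up to an additive term that involves only a constant number of jobs.
The hardness proof shows that some such term is necessary.
In its instances maintenance is a very rare event, and all of the cost falls on the last few jobs.

The exponents in our running times grow very quickly with $1/\epsilon$, and we have not tried to reduce them.
We do not know whether Corollary~\ref{cor:ptas} holds under the weaker condition $\ML_0\le\mu(\J)$.
The distributions of Section~\ref{sec:hard} do not have increasing failure rate, and a PTAS without an additive term may exist for that smaller class.
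Finally, our results do not cover the full maintenance case, where Lemma~\ref{lem:lazy} fails and a policy must also decide when to stop the machine.

\end{document}
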